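# When is Carlier's bound exact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlier's inequality bounds the Fitzpatrick gap of a maximally monotone operator from below by a resolvent residual with a free positive parameter. Bauschke, Singh, and Wang found that optimizing this parameter recovers the whole gap for the identity and for normal cones of subspaces. We determine all operators with this property, in any Hilbert space and without regularity assumptions. Once the normal cone of a subspace is split off, the operator must either act on a line or be a translate of a multiple of the identity. We also find all convex functions for which the optimized bound equals the Fenchel–Young gap.

## 1 Introduction

Our standing assumptions are that

$$X \text{ is a real Hilbert space}$$

and that

$$A\colon X\rightrightarrows X\ \text{ is maximally monotone, with resolvents } J_{\gamma A}=(\mathrm{Id}+\gamma A)^{-1}.$$

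The *Fitzpatrick function* [9] of $A$ is the convex function

$$F_A(x,x^*):=\sup_{(a,a^*)\in\operatorname{gra}A}\big(\langle x,a^*\rangle+\langle a,x^*\rangle-\langle a,a^*\rangle\big).\tag{1}$$

The associated gap, also called the *Haraux function*, is

$$H_A(x,x^*):=F_A(x,x^*)-\langle x,x^*\rangle=\sup_{(a,a^*)\in\operatorname{gra}A}\langle x-a,a^*-x^*\rangle.\tag{2}$$

It is nonnegative, convex in each variable, and zero precisely on $\operatorname{gra}A$. Carlier [5] showed that, for every $\gamma>0$,

$$H_A(x,x^*)\ge C_{A,\gamma}(x,x^*):=\frac{\|x-J_{\gamma A}(x+\gamma x^*)\|^2}{\gamma}.\tag{3}$$

If $f$ is convex, lower semicontinuous, and proper, then $G_f(x,x^*):=f(x)+f^*(x^*)-\langle x,x^*\rangle$ dominates $H_{\partial f}(x,x^*)$. Thus (3) improves the Fenchel–Young inequality.

The best bound that (3) offers is

$$\widehat C_A:=\sup_{\gamma>0}C_{A,\gamma}.$$

We call $A$ *exact* if $\widehat C_A=H_A$ on $X\times X$. For an exact operator, the supremum over the graph in (1) reduces to a search over one scalar.

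Bauschke, Singh, and Wang [3] studied how $C_{A,\gamma}$ depends on $\gamma$. Their Examples 6.1–6.3 show that normal cones of closed subspaces and the identity are exact, while the rotator by $\pi/2$ is not. The equality $G_f=C_{\partial f,\gamma}$ at a given point and for a given parameter is characterized in [5] and [3, Theorem 4.3], and the equality $G_f=H_{\partial f}$ is examined in [2]. Later work extends (3) to general kernels and reflexive spaces [4, 8], and finds the best uniform constant in a related distance bound beyond reflexivity [13]. To our knowledge, the question of which operators are exact has not been raised.

*Our goal is to list all exact operators (Theorem 6.3) and all functions $f$ with $G_f=\widehat C_{\partial f}$ (Theorem 7.1).* In particular, if neither $\operatorname{dom}A$ nor $\operatorname{ran}A$ lies in a closed hyperplane, then

$$A\text{ is exact}\iff \dim X\le 1\ \text{ or }\ A=\lambda\,\mathrm{Id}+v\ \text{ for some }\lambda>0,\ v\in X.$$

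For smooth operators with positive definite derivative, linearization suggests this answer. It cannot prove it in general: a nonexact operator may agree with an exact one near almost every point of its graph (Example 8.2). Moreover, the suprema need not be attained, and in infinite dimensions $\operatorname{dom}H_A$ may have empty interior. The main step is to show that exactness forces the partial sublevel sets of $H_A$ to be comparable to balls, with absolute constants.

Sections 2 and 3 contain basic inequalities and a reduction. Section 4 proves a second-order estimate, from which Section 5 derives the comparison with balls. The two classifications follow in Sections 6 and 7, and examples in Section 8. Unexplained notation is as in [1].

## 2 Minty pairs

We begin with the description of Carlier's bound used in [5] and [3, Section 3]. Given $(x,x^*)\in X\times X$ and $\gamma>0$, Minty's theorem provides a unique $(a,a^*)\in\operatorname{gra}A$ such that

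$$a+\gamma a^*=x+\gamma x^*,\quad\text{i.e.,}\quad x-a=\gamma(a^*-x^*).\tag{4}$$

We call it the *$\gamma$-Minty pair* of $(x,x^*)$. Since $a=J_{\gamma A}(x+\gamma x^*)$,

$$C_{A,\gamma}(x,x^*)=\langle x-a,a^*-x^*\rangle=\|x-a\|\,\|x^*-a^*\|=\gamma\|x^*-a^*\|^2.\tag{5}$$

Testing (2) with this pair gives, for every $w\in X$,

$$\begin{aligned}H_A(x+w,x^*)&\ge C_{A,\gamma}(x,x^*)+\langle w,a^*-x^*\rangle,\\ H_A(x,x^*+w)&\ge C_{A,\gamma}(x,x^*)-\langle w,x-a\rangle.\end{aligned}\tag{6}$$

We shall often use that $\max\{\|u\|,\gamma\|u^*\|\}\le\|u+\gamma u^*\|$ whenever $\langle u,u^*\rangle\ge0$.

**Lemma 2.1.** Let $x,x^*\in X$.

(i) If $(y,x^*)$ and $(x,y^*)$ lie in $\operatorname{gra}A$, then $\widehat C_A(x,x^*)\le\|x-y\|\,\|x^*-y^*\|$.

(ii) For every $w\in X$, we have $\widehat C_A(x,x^*)\le\max\{H_A(x+w,x^*),H_A(x,x^*+w)\}$.

(iii) The function $\gamma\mapsto C_{A,\gamma}(x,x^*)$ is continuous.

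(iv) Suppose that $\widehat C_A(x,x^*)=H_A(x,x^*)<+\infty$, that $x$ does not minimize $H_A(\cdot,x^*)$, and that $x^*$ does not minimize $H_A(x,\cdot)$. Then $H_A(x,x^*)=C_{A,\gamma}(x,x^*)$ for some $\gamma>0$.

*Proof.* Write $(a_\gamma,a_\gamma^*)$ for the $\gamma$-Minty pair of $(x,x^*)$.

(i): Monotonicity and (4) give $\langle a_\gamma-y,x-a_\gamma\rangle\ge0$, hence $\|x-a_\gamma\|\le\|x-y\|$. Likewise, $\|x^*-a_\gamma^*\|\le\|x^*-y^*\|$. Now use (5).

(ii): By (4), one of the two terms added to $C_{A,\gamma}(x,x^*)$ in (6) is nonnegative.

(iii): From $(a_\gamma-a_\mu)+\gamma(a_\gamma^*-a_\mu^*)=(\gamma-\mu)(x^*-a_\mu^*)$ we get $\|a_\gamma-a_\mu\|\le|\gamma-\mu|\,\|x^*-a_\mu^*\|$.

(iv): Take a maximizing sequence $\gamma_n\to\gamma\in[0,+\infty]$. If $\gamma=0$, then $a_{\gamma_n}\to x$ by (3), and (6) shows that $x^*$ minimizes $H_A(x,\cdot)$. If $\gamma=+\infty$, then $a_{\gamma_n}^*\to x^*$ by (5), and $x$ minimizes $H_A(\cdot,x^*)$. Both cases are excluded, so (iii) applies. ∎

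The following weaker property will be enough for the classification.

**Definition 2.2 (weak exactness).** Set $D:=\operatorname{conv}\operatorname{dom}A$ and $E:=\operatorname{conv}\operatorname{ran}A$. We call $A$ *weakly exact* if $\widehat C_A=H_A$ on $D\times E$.

If $A$ is weakly exact, then Lemma 2.1(i) yields

$$H_A(x,y^*)\le\|x-y\|\,\|x^*-y^*\|\quad\text{for all }(x,x^*),(y,y^*)\in\operatorname{gra}A.\tag{7}$$

Because $F_A$ is convex, $H_A$ is then finite on $D\times E=\operatorname{conv}(\operatorname{dom}A\times\operatorname{ran}A)$.

**Remark 2.3 (symmetries).** By (2), (4), and (5), exactness and weak exactness are preserved when the following maps are applied to the graph:

- translations;
- scalings $(x,x^*)\mapsto(\rho x,\rho^*x^*)$ with $\rho,\rho^*>0$, which multiply $H$ and $C$ by $\rho\rho^*$ and replace $\gamma$ by $\gamma\rho/\rho^*$;
- the inversion $(x,x^*)\mapsto(x^*,x)$, which replaces $\gamma$ by $1/\gamma$ (this is the duality of [3, Theorem 4.5]).

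## 3 The core of an operator

Next, we remove the directions in which $A$ is trivial. The splitting is standard.

**Definition 3.1 (core).** Set

$$U:=(\operatorname{ran}A-\operatorname{ran}A)^\perp,\qquad V:=(\operatorname{dom}A-\operatorname{dom}A)^\perp,\qquad Y:=(U+V)^\perp.$$

The *core* of $A$ is the operator $B\colon Y\rightrightarrows Y$ with graph $\{(P_Ya,P_Ya^*):(a,a^*)\in\operatorname{gra}A\}$. We call $A$ *nondegenerate* if $U=V=\{0\}$.

**Lemma 3.2.** Suppose that $(0,0)\in\operatorname{gra}A$. Then $U\perp V$, the core is maximally monotone and nondegenerate on $Y$, and $\operatorname{gra}A=\operatorname{gra}B+(U\times V)$. For $(x,x^*)\in V^\perp\times U^\perp$,

$$H_A(x,x^*)=H_B(P_Yx,P_Yx^*)\quad\text{and}\quad\widehat C_A(x,x^*)=\widehat C_B(P_Yx,P_Yx^*).$$

At all other points, $H_A=\widehat C_A=+\infty$.

*Proof.* Adding an element of $U\times\{0\}$ or of $\{0\}\times V$ to a graph point gives a point monotonically related to $\operatorname{gra}A$, hence a graph point. Thus $U\subseteq\operatorname{dom}A\subseteq V^\perp$, and the formula for $\operatorname{gra}A$ follows. This formula shows that $B$ is maximally monotone. A vector of $Y$ orthogonal to $\operatorname{dom}B$ lies in $V$ and so is zero. The range is treated in the same way.

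For $(x,x^*)\in V^\perp\times U^\perp$, only the $Y$-components contribute to the supremum in (2). Finally, computing the resolvent blockwise gives, at every point,

$$C_{A,\gamma}(x,x^*)=C_{B,\gamma}(P_Yx,P_Yx^*)+\gamma^{-1}\|P_Vx\|^2+\gamma\|P_Ux^*\|^2.$$

Together with (3), this proves the remaining claims. ∎

## 4 A second-order estimate

In this section, we show that if $H_A(\cdot,x^*)$ is nearly flat in one direction, then the optimal parameter must be large.

**Proposition 4.1.** Let $A$ be weakly exact, let $(x,x^*)\in D\times E$, and suppose that

$$c:=H_A(x,x^*)=C_{A,\gamma}(x,x^*)>0.$$

Let $k,l$ be unit vectors with $\|k-l\|\le\frac12$ such that $x+tk\in D$ and $x^*+tl\in E$ for all small $t>0$. Suppose also that

$$H_A(x+tk,x^*)=c+\alpha t+\beta t^2+o(t^2)\quad\text{as }t\to0.$$

Then $\gamma\max\{\beta,\alpha^2/c\}\ge\varepsilon^2$, where $\varepsilon:=1/200$.

*Proof.* **Step 1: normalization.** The numbers $\gamma\beta$ and $\gamma\alpha^2/c$ are unchanged by the translations and scalings of Remark 2.3. We may therefore assume that $\gamma=1$, that the Minty pair is $(0,0)$, and that $(x,x^*)=(2e,-2e)$ with $\|e\|=1$. Then $c=4$, $F_A\ge0$, and $F_A(0,0)=F_A(2e,-2e)=0$. Since

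$$0\le F_A(2e+tk,-2e)=(\alpha-2\langle e,k\rangle)t+\beta t^2+o(t^2),\tag{8}$$

we have $\alpha=2\langle e,k\rangle$. Arguing by contradiction, assume that

$$\beta<\varepsilon^2\quad\text{and}\quad|\langle e,k\rangle|<\varepsilon.\tag{9}$$

For $(u,u^*)\in\operatorname{gra}A$, put $\Delta=\Delta(u,u^*):=\langle u,u^*\rangle+\langle e,u-u^*\rangle$. Then

$$\psi(w,w^*):=F_A(e+w,-e+w^*)=\sup_{(u,u^*)\in\operatorname{gra}A}\big(\langle w,u^*\rangle+\langle u,w^*\rangle-\Delta\big).\tag{10}$$

Monotonicity and $F_A(2e,-2e)=0$ give

$$0\le\langle u,u^*\rangle\le2\Delta\quad\text{and}\quad\langle e,u-u^*\rangle\le\Delta.\tag{11}$$

**Step 2: components along $e$.** Let $\sigma\in\,]0,2]$. By convexity, $F_A(\sigma e,-\sigma e)=0$, so $H_A(\sigma e,-\sigma e)=\sigma^2$. Apply Lemma 2.1(ii) at $(\sigma e,0)$ with $w=-\sigma e$, and at $(0,-\sigma e)$ with $w=\sigma e$. Both points lie in $D\times E$, so

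$$H_A(\sigma e,0)\le\sigma^2\quad\text{and}\quad H_A(0,-\sigma e)\le\sigma^2.$$

By (2) and (11), both $\langle e,u^*\rangle$ and $-\langle e,u\rangle$ are at most $\sigma+2\Delta/\sigma$. If $\Delta\le1$, letting $\sigma\to\sqrt\Delta$ bounds them by $3\sqrt\Delta$. The second part of (11) then yields

$$\max\{|\langle e,u\rangle|,|\langle e,u^*\rangle|\}\le4\sqrt\Delta\quad\text{whenever }\Delta\le1.\tag{12}$$

**Step 3: nearby optimal parameters.** Let $(w,w^*)$ be $(k,0)$ or $(0,l)$, and let $t>0$ be small. The point $(e+tw,-e+tw^*)$ lies in $D\times E$, being the midpoint of $(0,0)$ and $(x+2tw,x^*+2tw^*)$. Choose $\mu>0$ such that $C_{A,\mu}\ge H_A-t^3$ at this point, and let $(u,u^*)$ be its $\mu$-Minty pair. With $L:=\langle w,u^*\rangle+\langle u,w^*\rangle$, we have

$$u+\mu u^*=(1-\mu)e+t(w+\mu w^*)\tag{13}$$

and

$$tL-\Delta\ge\psi(tw,tw^*)-t^3\ge-t^3.\tag{14}$$

Hence, by (10),

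$$\Delta=(2tL-\Delta)-2(tL-\Delta)\le\psi(2tw,2tw^*)+2t^3.\tag{15}$$

The right side tends to $0$ as $t\to0^+$, because $\psi$ is convex, finite on the segment in question, and zero at the origin. Pairing (13) with $e$ and using (12), we obtain

$$|1-\mu|\le(1+\mu)\big(4\sqrt\Delta+t|\langle e,w+w^*\rangle|\big).$$

For small $t$, this forces $\mu\le2$. Using (13) once more, we get

$$|1-\mu|\le12\sqrt\Delta+3t|\langle e,w+w^*\rangle|,\qquad\|u\|\le|1-\mu|+t\|w+\mu w^*\|.\tag{16}$$

**Step 4: the direction $(0,l)$.** Here (16) gives $\|u\|\le12\sqrt\Delta+5t$. By (14), for all small $t>0$,

$$\psi(0,tl)\le12t\sqrt\Delta-\Delta+5t^2+t^3\le42t^2.\tag{17}$$

**Step 5: the direction $(k,0)$.** For small $t>0$, convexity, (8), and (9) give

$$\psi(tk,0)\le\tfrac12F_A(2e+2tk,-2e)\le2\varepsilon^2t^2.$$

Hence (15) and (16) imply

$$\Delta\le9\varepsilon^2t^2,\qquad|1-\mu|\le39\varepsilon t,\qquad\|u\|\le(1+39\varepsilon)t.$$

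Testing (10) with $(u,u^*)$ and using (17), we find

$$t\langle k,u^*\rangle\le\psi(tk,0)+\Delta\le11\varepsilon^2t^2,\qquad\varepsilon t\langle u,l\rangle\le\psi(0,\varepsilon tl)+\Delta\le51\varepsilon^2t^2.$$

Finally, pair (13) with $k$:

$$\begin{aligned}t&=\langle u,l\rangle+\langle u,k-l\rangle+\mu\langle k,u^*\rangle-(1-\mu)\langle e,k\rangle\\&\le\big(51\varepsilon+\tfrac12(1+39\varepsilon)+22\varepsilon^2+39\varepsilon^2\big)t<0.9\,t.\end{aligned}$$

This is a contradiction. ∎

## 5 Rectangles and round sublevel sets

We now apply Proposition 4.1 to both $A$ and $A^{-1}$, so that the parameter cancels.

**Proposition 5.1 (rectangle inequality).** Let $A$ be weakly exact and nondegenerate, and set $\delta:=10^{-8}$. Then, for all $x_0,x_1\in D$ and $x_0^*,x_1^*\in E$,

$$m:=\max_{i,j\in\{0,1\}}H_A(x_i,x_j^*)\ge\delta\,\|x_1-x_0\|\,\|x_1^*-x_0^*\|.\tag{18}$$

*Proof.* We may assume that $d:=\|x_1-x_0\|$ and $d^*:=\|x_1^*-x_0^*\|$ are positive. If $z,z'\in D\times E$, then convexity of $F_A$ gives

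$$\limsup_{\tau\to0^+}H_A((1-\tau)z+\tau z')\le H_A(z).$$

It thus suffices to prove (18) after each of the following two perturbations, with $\tau>0$ arbitrarily small.

First, we arrange that $\kappa:=\langle x_1-x_0,x_1^*-x_0^*\rangle\ne0$. If $\kappa=0$, nondegeneracy provides $y^*\in E$ with $\langle x_1-x_0,y^*-x_0^*\rangle\ne0$, and we replace $x_1^*$ by $(1-\tau)x_1^*+\tau y^*$.

Second, put $k:=(x_1-x_0)/d$ and $k^*:=(x_1^*-x_0^*)/d^*$. The subspaces $\mathbb R_+(E-E)$ and $\mathbb R_+(D-D)$ are dense. Hence there are unit vectors $l,l^*$, points $y\in D$, $y^*\in E$, and $\sigma>0$ with

$$\|k-l\|\le\tfrac12,\qquad\|k^*-l^*\|\le\tfrac12,\qquad y^*+\sigma l\in E,\qquad y+\sigma l^*\in D.$$

Replace each $x_i$ by $(1-\tau)x_i+\tau y$ and each $x_j^*$ by $(1-\tau)x_j^*+\tau y^*$. This preserves $k$, $k^*$, and $\kappa\ne0$. It also ensures that

$$[x_0^*,x_1^*]+tl\subseteq E\quad\text{and}\quad[x_0,x_1]+tl^*\subseteq D\quad\text{for }0\le t\le\tau\sigma.\tag{19}$$

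On $[0,1]^2$, define

$$\phi(s,t):=H_A\big(x_0+s(x_1-x_0),\,x_0^*+t(x_1^*-x_0^*)\big).$$

Separate convexity gives $0\le\phi\le m$, and $\phi(s,t)+\kappa st$ is convex. By Alexandrov's theorem [12, Theorem 13.51], at almost every point $\phi$ has a second-order expansion, and $\nabla\phi$ is differentiable relative to its domain with symmetric derivative.

If such a point were a density point of $\{\phi_s=0\}$, then $\phi_{ss}=\phi_{st}=0$ there. The Hessian of $\phi+\kappa st$ would have determinant $-\kappa^2<0$, which is impossible. Therefore $\phi_s\ne0$ almost everywhere, and likewise $\phi_t\ne0$. In particular, $\phi>0$ almost everywhere and $m>0$.

Every convex $\theta\colon[0,1]\to[0,m]$ satisfies

$$\int_{1/8}^{7/8}\theta''\le16m\quad\text{and}\quad\int_{\{\theta>0\}}\frac{|\theta'|}{\sqrt\theta}\le4\sqrt m.$$

Indeed, $|\theta'|\le8m$ on $[\frac18,\frac78]$, and $\sqrt\theta$ has total variation at most $2\sqrt m$. By Markov's inequality, $\max\{\theta''/2,(\theta')^2/\theta\}$ exceeds $400m$ on a subset of $\{\theta>0\}$ of measure at most $\frac14+\frac1{50}+\frac15<\frac12$.

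Apply this in each variable. Fubini's theorem yields a point of $]0,1[^2$ at which $\phi$ is positive, has a second-order expansion and nonzero partial derivatives, and satisfies

$$\max\{\phi_{ss}/2,\ \phi_s^2/\phi,\ \phi_{tt}/2,\ \phi_t^2/\phi\}\le400m.$$

At the corresponding point of $D\times E$, Lemma 2.1(iv) gives $H_A=C_{A,\gamma}$ for some $\gamma>0$. In view of (19), Proposition 4.1 applies to $(A,\gamma,k,l)$ and to $(A^{-1},\gamma^{-1},k^*,l^*)$. We obtain

$$400m\gamma\ge\varepsilon^2d^2\quad\text{and}\quad400m\gamma^{-1}\ge\varepsilon^2(d^*)^2.$$

Multiplying gives $m\ge\varepsilon^2dd^*/400\ge\delta dd^*$. ∎

The next result uses that the unit sphere is connected when $\dim X\ge2$. Its conclusion is analogous to the roundness of sections that Kovalev and Maldonado [10] use for quasiconformal gradient maps.

**Proposition 5.2 (roundness).** There is an absolute constant $\eta>0$ with the following property. Let $\dim X\ge2$, let $A$ be weakly exact and nondegenerate, and let $(0,0)\in\operatorname{gra}A$. Then $0\in\operatorname{int}D\cap\operatorname{int}E$, and for every $c>0$ there are $r,r^*\in\,]0,+\infty[$ such that $rr^*\ge\eta c$ and

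$$\max\{r\|u^*\|,\,r^*\|u\|\}\le c+\langle u,u^*\rangle\quad\text{for all }(u,u^*)\in\operatorname{gra}A.\tag{20}$$

*Proof.* Consider the convex sets

$$K:=\{x\in D:H_A(x,0)\le c\},\qquad K^*:=\{x^*\in E:H_A(0,x^*)\le c\},$$

both of which contain $0$. If $x\in K$ and $x^*\in K^*$, then $F_A(x/2,x^*/2)\le c$ by convexity. Applying (18) to $0,x/2$ and $0,x^*/2$ gives

$$\delta\|x\|\,\|x^*\|\le4c+\max\{0,-\langle x,x^*\rangle\}.\tag{21}$$

We claim that

$$(\forall y\in X\setminus K)(\exists\,y^*\in K^*)\quad\|y^*\|=c/\|y\|\ \text{ and }\ \langle y,y^*\rangle\ge0.\tag{22}$$

Let $(u_\gamma,u_\gamma^*)$ be the $\gamma$-Minty pair of $(y,0)$. Since $y=u_\gamma+\gamma u_\gamma^*$, we have $\|u_\gamma\|\le\|y\|$ and $\langle y,u_\gamma^*\rangle\ge0$. Suppose that $\|u_\gamma^*\|\le c/\|y\|$ for all $\gamma$. Then $u_\gamma\to y$ as $\gamma\to0^+$, and a weak cluster point of $u_\gamma^*$ is an element of $Ay$ of norm at most $c/\|y\|$. By (7), $y\in K$, which is false.

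So $\|u_\gamma^*\|>c/\|y\|$ for some $\gamma$. Again by (7), $H_A(0,u_\gamma^*)\le\|y\|\,\|u_\gamma^*\|$. By convexity, the point of $[0,u_\gamma^*]$ with norm $c/\|y\|$ lies in $K^*$. This proves (22).

For a unit vector $p$, let $\varrho(p):=\sup\{t\ge0:tp\in K\}\in[0,+\infty]$. Let $p,q$ be unit vectors with $\|p-q\|\le\delta/2$, and let $t,s\ge0$ satisfy $tp\in K$ and $sq\notin K$. Take $y^*$ from (22) for $y=sq$. Then $-\langle p,y^*\rangle\le\frac\delta2\|y^*\|$, so (21) yields $\delta t\le8s$. Hence

$$\varrho(q)\ge\tfrac\delta8\,\varrho(p).$$

Since $\dim X\ge2$, any two unit vectors are joined by $N:=\lceil2\pi/\delta\rceil$ such steps. With $\eta:=(\delta/8)^N$, we get

$$r:=\inf\varrho\ge\eta\sup_{x\in K}\|x\|.$$

The same argument for $A^{-1}$ gives $r^*\ge\eta\sup_{x^*\in K^*}\|x^*\|$, where $r^*$ is defined analogously.

The sets $K$ and $K^*$ contain the open balls about $0$ of radii $r$ and $r^*$. By (2), this implies (20). Since $\operatorname{dom}A$ and $\operatorname{ran}A$ contain nonzero vectors, $r$ and $r^*$ are finite. For each $s>r$ there is $y\notin K$ with $\|y\|=s$, so (22) gives $r^*\ge\eta c/s$. Letting $s\to r^+$, we conclude that $rr^*\ge\eta c$. In particular, both radii are positive. ∎

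## 6 The exact operators

Maximizers in (2) can be viewed as projections onto the graph for an indefinite quadratic form; see Kramkov and Sîrbu [11]. Roundness allows us to pass from ordinary proximal normals to projections of this kind.

**Lemma 6.1.** Let $A$ be as in Proposition 5.2. Suppose that $v,v^*\in X$ and $\Lambda>0$ satisfy

$$\langle v,u^*\rangle+\langle u,v^*\rangle\le\Lambda\|u+u^*\|^2\quad\text{for all }(u,u^*)\in\operatorname{gra}A.\tag{23}$$

Then $v$ and $v^*$ are linearly dependent.

*Proof.* Assume that both vectors are nonzero. For $t>0$, let $r_t,r_t^*$ be the radii from Proposition 5.2 with $c=t^2$. Take the graph point with $u+u^*=tv^*/\|v^*\|$. Then $\langle u,u^*\rangle\le t^2$, so $\|u^*\|\le2t^2/r_t$ by (20). Now (23) gives

$$t\|v^*\|\le\Lambda t^2+\langle v^*-v,u^*\rangle\le\Lambda t^2+2t^2\|v-v^*\|/r_t.$$

Thus $r_t=O(t)$ as $t\to0^+$, and symmetrically $r_t^*=O(t)$. Because $r_tr_t^*\ge\eta t^2$, there are $\lambda,t_0>0$ such that $\min\{r_t,r_t^*\}\ge\lambda t$ for $0<t\le t_0$.

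Now let $(u,u^*)$ be any nonzero graph point, and put $n:=\|u+u^*\|>0$. By (20), $\langle u,u^*\rangle\ge t(\lambda n/2-t)$ for $0<t\le t_0$. Choosing $t=\min\{t_0,\lambda n/4\}$, we obtain a constant $\lambda'>0$ with

$$\langle u,u^*\rangle\ge\lambda'\min\{n,n^2\}.\tag{24}$$

The left side of (23) is at most $\min\{\Lambda n^2,(\|v\|+\|v^*\|)n\}$. Hence we can fix $\tau>0$ so small that $(\tau v,\tau v^*)\in D\times E$ and

$$\langle\tau v,u^*\rangle+\langle u,\tau v^*\rangle-\langle u,u^*\rangle\le-\tfrac12\langle u,u^*\rangle\quad\text{on }\operatorname{gra}A.\tag{25}$$

Consequently, $F_A(\tau v,\tau v^*)=0$. By weak exactness, there are Minty pairs $(u_j,u_j^*)$ of $(\tau v,\tau v^*)$ along which the left side of (25) tends to $0$. By (25) and (24), $(u_j,u_j^*)\to(0,0)$. The vectors $\tau v-u_j$ and $\tau v^*-u_j^*$ are linearly dependent by (4), and so are their limits. ∎

We also need a special case of the mean value inequality; see [6] and [7, Section 3.2].

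**Fact 6.2 (Clarke–Ledyaev).** Let $\varphi\colon X\to\mathbb R$ be Lipschitz, and suppose that $\varphi(y)>\varphi(x)$. Then there are $s,\xi\in X$ and $\Lambda>0$ such that $\langle\xi,y-x\rangle>0$ and

$$\varphi(s')\ge\varphi(s)+\langle\xi,s'-s\rangle-\Lambda\|s'-s\|^2\quad\text{for all }s'\text{ near }s.$$

Since $\varphi$ is Lipschitz, the last inequality holds for all $s'\in X$ after $\Lambda$ is enlarged.

**Theorem 6.3 (classification).** Let $B\colon Y\rightrightarrows Y$ be the core of $A$. The following are equivalent:

(i) $\widehat C_A=H_A$ on $X\times X$.

(ii) $\widehat C_A=H_A$ on $\operatorname{conv}\operatorname{dom}A\times\operatorname{conv}\operatorname{ran}A$.

(iii) $\dim Y\le1$, or $B=\lambda\,\mathrm{Id}_Y+v$ for some $\lambda>0$ and $v\in Y$.

*Proof.* "(i)⇒(ii)": Clear. For the other implications, Remark 2.3 and Lemma 3.2 allow us to assume that $(0,0)\in\operatorname{gra}A$ and that $A=B$ is nondegenerate.

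"(iii)⇒(i)": The case $X=\{0\}$ is trivial. If $A=\lambda\,\mathrm{Id}$, then, as in [3, Example 6.2],

$$H_A(x,x^*)=\frac{\|x^*-\lambda x\|^2}{4\lambda}=C_{A,1/\lambda}(x,x^*).$$

If $X=\mathbb R$, then every graph point with $(x-a)(a^*-x^*)>0$ is the Minty pair of $(x,x^*)$ for $\gamma=(x-a)/(a^*-x^*)$. As $\widehat C_A\ge0$, (2) and (5) give $H_A\le\widehat C_A$.

"(ii)⇒(iii)": Suppose that $\dim X\ge2$, and write $J:=J_A$. We claim that

$$Jy-Jx\in\mathbb R(y-x)\quad\text{for all }x,y\in X.\tag{26}$$

Otherwise, there are $x,y$ and $h\perp y-x$ with $\langle h,Jy-Jx\rangle>0$. Apply Fact 6.2 to $\varphi=\langle h,J\cdot\rangle$ to obtain $s,\xi,\Lambda$. The translated graph $\operatorname{gra}A-(Js,s-Js)$ consists of the pairs $(u,u^*)$ with $u=Js'-Js$ and $u+u^*=s'-s$, where $s'\in X$. All these pairs satisfy

$$\langle\xi,u^*\rangle+\langle u,\xi-h\rangle\le\Lambda\|u+u^*\|^2.$$

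By Lemma 6.1, $\xi$ and $\xi-h$ are linearly dependent. Since $h\ne0$, this means $\xi\in\mathbb Rh$, contradicting $\langle\xi,y-x\rangle>0$. So (26) holds.

Since $J0=0$, we can write $Jx=\mu(x)x$ for $x\ne0$. If $x$ and $y$ are linearly independent, (26) forces $\mu(x)=\mu(y)$. As $\dim X\ge2$, $\mu$ is constant. Firm nonexpansiveness gives $\mu\in[0,1]$, and nondegeneracy excludes $0$ and $1$. Therefore $A=(\mu^{-1}-1)\mathrm{Id}$. ∎

## 7 The Fenchel–Young gap

We return to the form of Carlier's inequality that involves a function and its conjugate.

**Theorem 7.1.** Let $f\colon X\to\,]-\infty,+\infty]$ be convex, lower semicontinuous, and proper. Then

$$f(x)+f^*(x^*)-\langle x,x^*\rangle=\sup_{\gamma>0}\frac{\|x-\operatorname{Prox}_{\gamma f}(x+\gamma x^*)\|^2}{\gamma}\quad\text{for all }x,x^*\in X\tag{27}$$

if and only if

$$f=\iota_S+\max\{\ell_1,\ell_2\}\quad\text{or}\quad f=\iota_S+\ell_1+\iota_I\circ\ell_2\tag{28}$$

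for a closed affine subspace $S$, continuous affine functions $\ell_1,\ell_2\colon X\to\mathbb R$, and a closed, possibly unbounded, interval $I$.

*Proof.* Both properties are preserved by translating the argument and by adding continuous affine functions. So assume that $f(0)=0$ and $0\in\partial f(0)$, and let $U,V,Y,B$ belong to $A=\partial f$. Since $\operatorname{dom}f\subseteq V^\perp$ and $\operatorname{dom}f^*\subseteq U^\perp$, the restriction $g:=f|_Y$ satisfies

$$f=\iota_{V^\perp}+g\circ P_Y,\qquad f^*=\iota_{U^\perp}+g^*\circ P_Y,\qquad B=\partial g.$$

By Lemma 3.2, (27) holds for $f$ if and only if it holds for $g$.

Suppose that (27) holds. Then $\partial f$ is exact, because $\widehat C_{\partial f}\le H_{\partial f}\le G_f$. For $B=\lambda\,\mathrm{Id}_Y$ we have $G_g=2H_B$, so Theorem 6.3 leaves only $\dim Y\le1$. Condition (28) also implies $\dim Y\le1$: the function $f$ is then affine along a closed subspace of codimension at most one in $S$, and constant along it because $f\ge0$.

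The case $Y=\{0\}$ is clear. It remains to show, for $Y=\mathbb R$, that $g$ satisfies (27) if and only if it is affine on its domain or is a maximum of two affine functions.

"⇒": Suppose that $g$ is not affine on its domain. Then there is $p\in\operatorname{int}\operatorname{dom}g$ such that $g$ is affine on no neighbourhood of $p$. Assume that some $x^*\in\operatorname{ran}\partial g$ exceeds $\max\partial g(p)$, and pick $x<p$ in $\operatorname{int}\operatorname{dom}g$.

By [3, Theorem 5.1 and Corollary 5.2], $C_{\partial g,\gamma}(x,x^*)\to0$ as $\gamma\to0^+$ and as $\gamma\to+\infty$. Hence the supremum in (27) is attained, say with Minty pair $(a,a^*)$. Carlier's equality condition [3, Theorem 4.3] states that then $x^*\in\partial g(a)$ and $a^*\in\partial g(x)$. The first inclusion gives $a>p$. The second, together with $a^*\in\partial g(a)$, shows that $g$ is affine on $[x,a]$. This is a contradiction.

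The case $x^*<\min\partial g(p)$ is excluded symmetrically. Thus $\operatorname{ran}\partial g$ is the compact interval $\partial g(p)$. So $\operatorname{dom}g^*=\partial g(p)$ and $g^*$ is affine there, which means that $g$ is a maximum of two affine functions.

"⇐": By conjugation and Remark 2.3, it suffices to treat $g=\iota_I$. For $x\in I$, testing (2) with the pairs $(a,0)$, $a\in I$, gives

$$H_{\partial g}(x,x^*)\ge\sup_{a\in I}(a-x)x^*=G_g(x,x^*).$$

For $x\notin I$, both functions equal $+\infty$. Since $\partial g$ is exact by Theorem 6.3, (27) follows. ∎

## 8 Examples

We finish with some consequences and one limitation of the classification.

**Example 8.1 (linear operators and entropies).** A bounded linear monotone operator is exact if and only if it is a nonnegative multiple of an orthogonal projector. The subdifferentials of the Burg and Boltzmann–Shannon entropies in [3, Examples 6.4 and 6.5] are exact on $\mathbb R$. Their separable versions on $\mathbb R^N$ are not exact for any $N\ge2$.

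**Example 8.2 (orthant).** Let $f=\iota_{\mathbb R_+^N}$ and $A=\partial f$, where $N\ge2$. Near almost every one of its points, $\operatorname{gra}A$ coincides with the graph of the normal cone of a coordinate subspace, which is exact. Yet $A$ is not exact. For $x\ge0\ge x^*$,

$$H_A(x,x^*)=G_f(x,x^*)=-\sum_ix_ix_i^*,\qquad C_{A,\gamma}(x,x^*)=\sum_i\min\{x_i^2/\gamma,\ \gamma(x_i^*)^2\}.$$

At $x=(1,2)$ and $x^*=(-1,-1)$, we get $H_A=3$ and $\widehat C_A=5/2$.

On the other hand, $N$ terms of the series bound in [3, Corollary 7.4] recover the gap whenever $x\ge0\ge x^*$. Put $t_n:=\sum_{k\le n}1/\gamma_k$. The dual iterates of that series are $a_n^*=\min\{x^*+t_nx,0\}$, and its $n$th term is $\gamma_n\|a_n^*-a_{n-1}^*\|^2$. Choose $t_1<\dots<t_N$ to include every number $-x_i^*/x_i$ with $x_ix_i^*<0$. Then coordinate $i$ contributes exactly $-x_ix_i^*$. Hence Theorems 6.3 and 7.1 do not extend unchanged to sums of two or more terms.

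**Example 8.3 (linear kernels).** Let $W\colon X\to X$ be bounded, linear, self-adjoint, and strongly monotone. Combettes and Mayrand [8, Theorem 3.1(iv)] give the bound

$$H_A(x,x^*)\ge\gamma^{-1}\langle x-z,W(x-z)\rangle,\qquad z:=(W+\gamma A)^{-1}(Wx+\gamma x^*).$$

This is (3) for $W^{-1}A$ at $(x,W^{-1}x^*)$, in the inner product $\langle\cdot,W\cdot\rangle$. Let $A$ be nondegenerate and $\dim X\ge2$. By Theorem 6.3, optimizing this bound over $\gamma$ recovers $H_A$ everywhere if and only if $A=\lambda W+v$ for some $\lambda>0$ and $v\in X$.
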